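# CHECKABLE UNIQUENESS CONDITIONS FOR POLYADIC DECOMPOSITIONS WITH A KNOWN INCOHERENT FACTOR MATRIX AND SUPERLINEARLY MANY TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a polyadic decomposition (PD) of a third-order tensor whose factor matrices $A,B,C$ have unit columns, with $C$ known. Let $\mu$ be the coherence of $C$, let $d=\max(\|A\|_2^2,\|B\|_2^2)$, and let $\sigma$ be the smaller of the least singular values of $A\odot C$ and $B\odot C$. We prove that if $13\sqrt{\mu d}\le\sigma^2$, then the PD with $C$ known is unique. The weights of the terms and the unknown factors of a competing PD are unrestricted. The condition is deterministic and can be checked in polynomial time. For $n\times n\times n$ tensors it holds in examples with order $n^{3/2}$ terms, whereas the earlier polynomial-time tests that we know of, for factors without special algebraic structure, are guaranteed only for $O(n)$ terms. Under the same condition, and given $d$, a sequence of semidefinite programs started at zero converges linearly to the rank-1 terms and is stable under noise. We also obtain a Kruskal-type condition with no conditioning assumption on $A$ and $B$. Finally, when all three factors satisfy a stronger version of the spectral condition, we show that approximate knowledge of $C$ determines the entire decomposition.

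**Key words.** tensor, polyadic decomposition, uniqueness, coherence, operator scaling, semidefinite programming

**AMS subject classifications.** 15A23, 15A69, 90C22

## 1. Introduction

Signal separation by canonical polyadic decomposition (CPD) is meaningful only if the data determine the rank-1 terms. For $n\times n\times n$ tensors this is generically so up to a constant times $n^2$ terms [2]. A generic statement, however, says nothing about the particular decomposition that has been computed. For that purpose one needs a deterministic condition that can be checked.

Such conditions cover a much smaller range. Those of Kruskal [15] and of Lovitz and Petrov [17] stop at $3n/2$ terms, and a polynomial-time algorithm under them was found only recently [20]. Koiran's method [13] reaches $4n/3$. Kothari, Moitra, and Wein [14] reach $(2-\epsilon)n$ and show that flattenings of their type cannot pass $2n$. The hierarchy in [6] goes further in small formats, but its matrices grow rapidly with the level.

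Sørensen and De Lathauwer [22] studied the case where one factor matrix is known. This is the second step in many proofs of CPD uniqueness [5], and it is the decoding problem for Khatri–Rao codes [19]. They gave a checkable uniqueness condition together with an algorithm. Their condition also stops at $2n$ terms. Quadratically many terms can be handled when the known factor is Vandermonde [21], but that argument depends on shift invariance. We ask whether a known factor without such structure allows a superlinear range.

Several related results address different questions. Tensors with random components can be decomposed up to about $n^{3/2}$ terms [18], and alternating updates converge locally in that range under incoherence assumptions [1]. These guarantees do not exclude a second decomposition whose terms are large and nearly cancel. The coherence conditions in [16] give uniqueness through Kruskal's theorem and so stay within its range. The demixing results in [23] use a separate random measurement operator for each unknown matrix, while here each matrix is only multiplied by known scalars.

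This paper makes four contributions.

1. Theorem 4.5 shows that one inequality between the coherence of the known factor and four singular values implies uniqueness. For every known factor with coherence $\mu$, the inequality holds for most sign matrices $A,B$ with up to a constant times $n/\mu$ columns. This gives order $n^{3/2}$ terms.
2. Theorem 4.7 replaces the singular values by rank conditions of Kruskal type.
3. Theorem 4.8 gives an algorithm with global linear convergence and a noise bound under the condition of Theorem 4.5.
4. Theorem 5.1 shows that, under spectral conditions on all three factors, one of them need only be known approximately.

The main difficulty is that a competing decomposition can be arbitrarily ill-conditioned. We rescale its difference from the given decomposition, in the manner of operator scaling [10, 11], but we allow only contractions. The number of contracted directions is then bounded by the squared norm of the rescaled difference. This lets us absorb the damage that the scaling does to the given factors. Scaling followed by a norm estimate is a known way of bounding ranks [8, 9], and coherence is a standard tool for uniqueness of sparse representations [7].

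Sections 2 and 3 recall the CPD and the PD with a known factor. Section 4 contains the new conditions and the algorithm. Section 5 treats the overall decomposition. Section 6 determines the range of the conditions, and section 7 concludes.

**1.1. Notation.** The outer, Kronecker, and Khatri–Rao products are $\circ$, $\otimes$, and $\odot$. The spectral, Frobenius, and nuclear norms of a matrix are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$. We put $\sigma_{\min}(A)=\min_{\|z\|=1}\|Az\|$. The identity matrix is $\mathbf I$, the k-rank of $A$ is $k_A$, and $\omega(z)$ is the number of nonzero entries of $z$. The *coherence* of a matrix $C$ with unit columns is $\max_{r\ne s}|c_r^Hc_s|$.

For tuples $E=(E_r)$ of $I\times J$ matrices we write
$$\langle E,E'\rangle=\sum_r\operatorname{tr}(E_r^HE'_r),\quad \|E\|^2=\langle E,E\rangle,\quad \|E\|_*=\sum_r\|E_r\|_*,\quad PEQ=(PE_rQ).$$
The *load* of $E$ is
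$$\ell(E)=\max\Big(\Big\|\sum_rE_rE_r^H\Big\|_2,\ \Big\|\sum_rE_r^HE_r\Big\|_2\Big).$$
If $0\preceq P,Q\preceq\mathbf I$, then the identity $E-PEQ=(\mathbf I-P)E+PE(\mathbf I-Q)$ gives
$$\langle E,E-PEQ\rangle\le\ell(E)\big(\operatorname{tr}(\mathbf I-P)+\operatorname{tr}(\mathbf I-Q)\big).\tag{1.1}$$

## 2. Canonical polyadic decomposition

We write a PD of $\mathcal X\in\mathbb C^{I\times J\times K}$ as
$$\mathcal X=\sum_{r=1}^R\lambda_r\,a_r\circ b_r\circ c_r,\qquad \lambda_r>0,\quad\|a_r\|=\|b_r\|=\|c_r\|=1.\tag{2.1}$$
Its factor matrices $A,B,C$ have columns $a_r,b_r,c_r$. It is a CPD when $R$ is minimal. For $S\subseteq\{1,\dots,R\}$, the matrix $A^{(S)}$ consists of the columns of $A$ indexed by $S$.

**THEOREM 2.1** (see [17]). *If $\operatorname{rank}A^{(S)}+\operatorname{rank}B^{(S)}+\operatorname{rank}C^{(S)}\ge2|S|+2$ whenever $|S|\ge2$, then (2.1) is the only CPD of $\mathcal X$, up to the order of its terms.*

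This condition contains Kruskal's, and it forces $2R+2\le I+J+K$.

## 3. PD with known factor matrix

Put $u_r=a_r$, $v_r=\bar b_r$, and $M_r=\lambda_ru_rv_r^H$. We identify a tensor with its tuple of frontal slices. Then (2.1) reads $\mathcal X=\Phi M$, where
$$(\Phi E)_k=\sum_{r=1}^Rc_{kr}E_r,\qquad k=1,\dots,K.$$
The PD with $C$ known is *unique* if $M$ is the only tuple $X$ of matrices of rank at most one with $\Phi X=\mathcal X$.

**THEOREM 3.1** (see [22, Theorem 4.8]). *Suppose that $C^{(S)}$ and $B^{(S^c)}$ have full column rank for some $S$. Let $\Pi$ be the orthogonal projector with kernel $\operatorname{range}C^{(S)}$. If $[(\Pi C^{(S^c)})\odot A^{(S^c)},\ (\Pi c_r)\otimes\mathbf I]$ has a one-dimensional kernel for each $r\in S^c$, then the PD with $C$ known is unique. The roles of $A$ and $B$ may be exchanged.*

The first hypothesis forces $R\le K+\max(I,J)$.

We will use two properties of $\Phi$. First, $\Phi(PEQ)=P(\Phi E)Q$. Second,
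$$\langle\Phi E,\Phi E'\rangle=\langle E,E'\rangle+\Delta(E,E'),\qquad \Delta(E,E')=\sum_{r\ne s}(c_r^Hc_s)\operatorname{tr}(E_r^HE'_s).\tag{3.1}$$

## 4. New uniqueness results for PD with a known factor matrix

Subsection 4.1 proves the spectral condition, subsection 4.2 proves the rank condition, and subsection 4.3 gives the algorithm. Throughout, $\mu>0$ is an upper bound on the coherence of $C$.

### 4.1. A condition on singular values

Let $d$ and $\sigma>0$ satisfy
$$\|A\|_2^2,\ \|B\|_2^2\le d,\qquad \sigma_{\min}(A\odot C),\ \sigma_{\min}(B\odot C)\ge\sigma,\tag{4.1}$$
and put $\theta=\mu d$. Note that $\sigma\le1\le d$.

Every tuple $Y$ has the orthogonal splitting
$$Y_r=x_rv_r^H+u_ry_r^H+N_r,\qquad N_r=(\mathbf I-u_ru_r^H)Y_r(\mathbf I-v_rv_r^H),\tag{4.2}$$
where $x_r=Y_rv_r$ and $y_r=(\mathbf I-v_rv_r^H)Y_r^Hu_r$. We call $N$ the *normal part* of $Y$. We write $xv^H$ for the tuple $(x_rv_r^H)$, and similarly $uy^H$. We also put $\xi=\sum_r\|x_r\|^2$ and $\eta=\sum_r\|y_r\|^2$, so that $\xi+\eta\le\|Y\|^2$.

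A matrix unfolding of $\Phi(xv^H)$ is $(B\odot C)[x_1,\dots,x_R]^T$, and similarly for $\Phi(uy^H)$. Hence, for arbitrary vectors $x_r,y_r$,
$$\Delta(xv^H,xv^H)\ge-(1-\sigma^2)\xi,\qquad\Delta(uy^H,uy^H)\ge-(1-\sigma^2)\eta.\tag{4.3}$$

We say that a pair $(F,G)$ of positive semidefinite matrices *dominates* $E$ if there are factorizations $E_r=F_rG_r^H$ with $\sum_rF_rF_r^H\preceq F$ and $\sum_rG_rG_r^H\preceq G$.

**LEMMA 4.1.** *If $(F,G)$ dominates $E$ and $(F',G')$ dominates $E'$, then*
$$|\Delta(E,E')|\le\mu\sqrt{\operatorname{tr}(FF')\operatorname{tr}(GG')}.$$

*Proof.* We have $|\operatorname{tr}(E_r^HE'_s)|\le\|F_r^HF'_s\|_F\|G_r^HG'_s\|_F$. Sum over $r,s$ and apply the Cauchy–Schwarz inequality, using $\sum_{r,s}\|F_r^HF'_s\|_F^2\le\operatorname{tr}(FF')$ and its analogue for $G,G'$. ∎

The next lemma reduces the load of a tuple and bounds the number of directions that are affected.

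**LEMMA 4.2.** *For every tuple $E$ and every $\beta>0$ there are matrices $0\prec P,Q\preceq\mathbf I$ such that*
$$\ell(PEQ)\le\beta,\qquad \operatorname{rank}(\mathbf I-P),\ \operatorname{rank}(\mathbf I-Q)\le\|PEQ\|^2/\beta.$$

*Proof.* Minimize
$$\beta^{-1}\sum_r\operatorname{tr}(DE_rD'E_r^H)-\log\det D-\log\det D'$$
over $0\prec D,D'\preceq\mathbf I$. The three summands are nonnegative, so the sublevel sets are compact and a minimizer exists. Put $P=D^{1/2}$ and $Q=D'^{1/2}$.

Work in an orthonormal eigenbasis of $H=\beta^{-1}\sum_rE_rD'E_r^H$, with eigenvalues $h_i$. By Hadamard's inequality,
$$\operatorname{tr}(DH)-\log\det D\ge\sum_i(D_{ii}h_i-\log D_{ii}),$$
with equality only for diagonal $D$. Thus $D$ is diagonal, with $D_{ii}=1/\max(1,h_i)$.

It follows that $PHP$ has eigenvalues $\min(1,h_i)$. Its trace is $\|PEQ\|^2/\beta$. This trace is at least the number of $h_i>1$, which equals $\operatorname{rank}(\mathbf I-P)$. The argument for $Q$ is the same. ∎

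We now show that $\Phi$ is bounded below on tuples with a small load and a small normal part.

**LEMMA 4.3.** *Every tuple $Y$, with normal part $N$, satisfies*
$$\|\Phi Y\|^2\ge(\sigma^2-4\theta)\|Y\|^2-6\sqrt{\mu\,\ell(Y)}\,\|N\|_*.\tag{4.4}$$
*Without any assumption on $A$ and $B$,*
$$\|\Phi Y\|^2\ge\|Y\|^2-3\sqrt{\mu\,\ell(Y)}\,\|Y\|_*.\tag{4.5}$$

*Proof.* By homogeneity assume $\ell(Y)=1$. Put $m=\|Y\|^2$ and $s=\sqrt\mu\,\|N\|_*$. Let
$$N^{\rm L}=\sum_r(N_rN_r^H)^{1/2},\qquad N^{\rm R}=\sum_r(N_r^HN_r)^{1/2}.$$
By the singular value decomposition, this pair dominates $N$. Let $\Pi_1$ and $\Pi_2$ be the spectral projectors, for the eigenvalues at most one, of
$$\sqrt\mu\,N^{\rm L}+\theta\sum_rx_rx_r^H\qquad\text{and}\qquad\sqrt\mu\,N^{\rm R}+\theta\sum_ry_ry_r^H.$$
Taking traces shows that their coranks satisfy $q_1\le s+\theta\xi$ and $q_2\le s+\theta\eta$. Put $\tilde Y=\Pi_1Y\Pi_2$. By (1.1) and (3.1),
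$$\|\Phi Y\|^2\ge\|\Phi\tilde Y\|^2\ge m-q_1-q_2+\Delta(\tilde Y,\tilde Y).\tag{4.6}$$

Write $\tilde Y=E^1+E^2+E^3$ by projecting the three parts of (4.2), and abbreviate $\Delta_{ij}=\Delta(E^i,E^j)$. These tuples are dominated as follows.

- $E^1$ is dominated by $(F,d\mathbf I)$, where $F=\Pi_1(\sum_rx_rx_r^H)\Pi_1$ has trace at most $\xi$ and spectral norm at most $1/\theta$.
- $E^2$ is dominated by $(d\mathbf I,G)$, where $G=\Pi_2(\sum_ry_ry_r^H)\Pi_2$ has trace at most $\eta$ and spectral norm at most $1/\theta$.
- $E^3$ is dominated by $(\Pi_1N^{\rm L}\Pi_1,\Pi_2N^{\rm R}\Pi_2)$. Both matrices have trace at most $s/\sqrt\mu$ and spectral norm at most $1/\sqrt\mu$.

Lemma 4.1 gives
$$|\Delta_{12}|\le\theta\sqrt{\xi\eta},\qquad|\Delta_{13}|\le\sqrt{\theta\xi s},\qquad|\Delta_{23}|\le\sqrt{\theta\eta s},\qquad|\Delta_{33}|\le s.$$
Therefore $2|\Delta_{12}|+2|\Delta_{13}|+2|\Delta_{23}|+|\Delta_{33}|\le2\theta m+3s$.

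To treat $\Delta_{11}$, put $E^0=\Pi_1xv^H(\mathbf I-\Pi_2)$. Every $E^0_r$ is orthogonal to every member of $E^1$, so
$$\Delta_{11}=\Delta(\Pi_1xv^H,\Pi_1xv^H)-\Delta(E^0,E^0).$$
The pair $(F,d(\mathbf I-\Pi_2))$ dominates $E^0$. By (4.3) and Lemma 4.1,
$$\Delta_{11}\ge-(1-\sigma^2)\xi-\sqrt{\theta\xi q_2}.$$
Likewise $\Delta_{22}\ge-(1-\sigma^2)\eta-\sqrt{\theta\eta q_1}$. Since $q_1+q_2\le2s+\theta m$, the two square roots sum to at most $s+\theta m$. Substitution in (4.6) gives $\|\Phi Y\|^2\ge\sigma^2m-4\theta m-6s$, which is (4.4).

For (4.5), repeat the argument with $x_r=0$, $y_r=0$, and $N=Y$. The only losses are $q_1+q_2\le2s$ and $|\Delta_{33}|\le s$. ∎

Scaling moves the vectors $u_r$ and $v_r$. For given $P,Q$ we measure this by
$$\epsilon_r^2=\|(\mathbf I-P)u_r\|^2+\|(\mathbf I-Q)v_r\|^2.$$
By (4.1),
$$\sum_r\epsilon_r^2\le d\big(\|\mathbf I-P\|_F^2+\|\mathbf I-Q\|_F^2\big).\tag{4.7}$$

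**LEMMA 4.4.** *Suppose that $Pu_r$ and $Qv_r$ are nonzero, and let $\hat u,\hat v$ be their normalizations. Put $\hat N_r=(\mathbf I-\hat u\hat u^H)Y_r(\mathbf I-\hat v\hat v^H)$. Then*
$$\|N_r\|_*\le\epsilon_r\|Y_r-\hat N_r\|_F+\|\hat N_r\|_*.$$

*Proof.* As in (4.2), write $Y_r-\hat N_r=\hat x\hat v^H+\hat u\hat y^H$ with orthogonal summands. We have
$$\|(\mathbf I-v_rv_r^H)\hat v\|=\|(\mathbf I-\hat v\hat v^H)v_r\|\le\|v_r-Qv_r\|,$$
and similarly for $\hat u$. Hence $\|N_r\|_*\le\|\hat x\|\,\|v_r-Qv_r\|+\|\hat y\|\,\|u_r-Pu_r\|+\|\hat N_r\|_*$. Apply the Cauchy–Schwarz inequality. ∎

We can now prove the main result. It also excludes competing decompositions that repeat some columns of $C$ and omit others.

**THEOREM 4.5.** *Consider the PD (2.1). Let $C$ have coherence at most $\mu$, and let $d,\sigma$ satisfy (4.1). If*
$$13\sqrt{\mu d}\le\sigma^2,\tag{4.8}$$
*then $M$ is the only tuple $X$ with $\Phi X=\mathcal X$ and $\sum_r\operatorname{rank}X_r\le R$. In particular, the PD of $\mathcal X$ with $C$ known is unique.*

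*Proof.* Suppose that $X\ne M$ is such a tuple. Put $E=X-M$ and $L_r=\operatorname{rank}X_r$. For $0<\beta<\ell(E)$, take $P_\beta,Q_\beta$ from Lemma 4.2 and put
$$Y^\beta=\beta^{-1/2}P_\beta EQ_\beta.$$
Then $\Phi Y^\beta=0$ and $\ell(Y^\beta)\le1$. The matrices $P_\beta,Q_\beta$ cannot both be identities, so the rank bound in Lemma 4.2 gives $\|Y^\beta\|^2\ge1$.

All these objects are bounded. Along a sequence $\beta\to0$ they converge to limits $P,Q,Y$. With $m=\|Y\|^2$ we have
$$\Phi Y=0,\qquad\ell(Y)\le1\le m,\qquad\|\mathbf I-P\|_F^2,\ \|\mathbf I-Q\|_F^2\le m.$$
By (4.7), $\sum_r\epsilon_r^2\le2dm$. We claim that, for each $r$, the number $L_r-1+2\epsilon_r^2$ is nonnegative and
$$\|N_r\|_*\le\|Y_r\|_F\sqrt{L_r-1+2\epsilon_r^2}.\tag{4.9}$$

If $Pu_r=0$ or $Qv_r=0$, then $\epsilon_r\ge1$. The claim follows from $\operatorname{rank}Y_r\le L_r+1$.

Otherwise, consider
$$P_\beta X_rQ_\beta=\lambda_r(P_\beta u_r)(Q_\beta v_r)^H+\sqrt\beta\,Y_r^\beta.$$
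Express this matrix in orthonormal bases that begin with the normalizations of $P_\beta u_r$ and $Q_\beta v_r$. Its $(1,1)$ entry tends to a positive number, so $L_r\ge1$. For small $\beta$, the Schur complement of that entry has rank $L_r-1$. It equals $\sqrt\beta$ times the lower right block of $Y_r^\beta$, up to an error $O(\beta)$. Dividing by $\sqrt\beta$ and passing to the limit gives $\operatorname{rank}\hat N_r\le L_r-1$. Lemma 4.4 now yields
$$\|N_r\|_*\le\epsilon_r\|Y_r-\hat N_r\|_F+\sqrt{L_r-1}\,\|\hat N_r\|_F\le\|Y_r\|_F\sqrt{\epsilon_r^2+L_r-1}.$$
This proves (4.9).

Since $\sum_r(L_r-1)\le0$, summing (4.9) with the Cauchy–Schwarz inequality gives $\|N\|_*\le2\sqrt d\,m$. By (4.4),
$$0=\|\Phi Y\|^2\ge(\sigma^2-4\theta-12\sqrt\theta)\,m.$$
Condition (4.8) implies $\sqrt\theta\le1/13$, and hence $4\theta+12\sqrt\theta<13\sqrt\theta\le\sigma^2$. This contradicts $m\ge1$. ∎

Checking (4.8) requires the Gram matrix of $C$ and four extreme singular values. The weights $\lambda_r$ play no role. Uniqueness is invariant under nonsingular transformations in the three modes, so the test may also be applied after any such transformations and renormalization of the columns.

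The same proof applies if $C$ is only known to consist of $R$ distinct columns of a larger dictionary, as in the model of [3]. In that case $\mu$ must bound the coherence of the whole dictionary. For an unused column one sets $u_r=0$ and $v_r=0$, and replaces (4.9) by $\|N_r\|_*\le\sqrt{L_r}\|Y_r\|_F$.

### 4.2. No conditioning assumption on the unknown factor matrices

Coherence alone already confines any nonuniqueness to small subspaces.

**PROPOSITION 4.6.** *Let $C$ have coherence at most $\mu$. If $X$ and $M$ are tuples of matrices of rank at most one with $\Phi X=\Phi M$, then $\Pi_1X\Pi_2=\Pi_1M\Pi_2$ for some orthogonal projectors $\Pi_1,\Pi_2$ of corank at most $18\mu R$.*

*Proof.* Put $E=X-M$ and define $Y^\beta$ as in the preceding proof. Its members have rank at most two, so $\|Y^\beta\|_*\le\sqrt{2R}\,\|Y^\beta\|$. Then (4.5) gives $\|Y^\beta\|^2\le18\mu R$.

The projectors $\Pi_1^\beta,\Pi_2^\beta$ onto $\ker(\mathbf I-P_\beta)$ and $\ker(\mathbf I-Q_\beta)$ therefore have corank at most $18\mu R$. They satisfy $\Pi_1^\beta E\Pi_2^\beta=\sqrt\beta\,\Pi_1^\beta Y^\beta\Pi_2^\beta$. Take a convergent subsequence as $\beta\to0$. ∎

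For an integer $k\le R$, say that $(A,C)$ satisfies $(\mathrm U_k)$ if
$$\operatorname{rank}\big(A\operatorname{diag}(z)C^T\big)\ge\min(\omega(z),k)\qquad\text{for all }z\in\mathbb C^R.$$
This condition is studied in [4]. It implies $k_A,k_C\ge k$. It holds whenever the Khatri–Rao product of the $k$th compound matrices of $A$ and $C$ has full column rank.

**THEOREM 4.7.** *Consider the PD (2.1), where $C$ has coherence at most $\mu$. If $(A,C)$ and $(B,C)$ satisfy $(\mathrm U_k)$ for some $k$ with $144\mu R<k\le R$, then the PD of $\mathcal X$ with $C$ known is unique.*

*Proof.* Let $X$ be a competing tuple and $E=X-M$. Take $\Pi_1,\Pi_2$ from Proposition 4.6 and put $p=18\mu R$, so that $k>8p$. Let $S$ be the set of $r$ with $\Pi_1u_r=0$ or $\Pi_2v_r=0$. Since $k_A,k_B>p$, we have $|S|\le2p$.

For $r\notin S$ we have $\Pi_1X_r\Pi_2=\Pi_1M_r\Pi_2\ne0$. Hence
$$X_r=\lambda_r(u_r+f_r)(v_r+g_r)^H,\qquad\Pi_1f_r=0,\quad\Pi_2g_r=0.$$
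For any $w\in\mathbb C^I$, the equation $\Phi E=0$ gives
$$\sum_{r\notin S}\lambda_r(w^Hf_r)\,c_rb_r^T=-\sum_{r\notin S}\lambda_r\,w^H(u_r+f_r)\,c_rg_r^H-\sum_{r\in S}c_rw^HE_r.$$
The right side has rank at most $p+2p<k$. By $(\mathrm U_k)$ for $(B,C)$, at most $3p$ of the numbers $w^Hf_r$ are nonzero. A generic $w$ shows that at most $3p$ of the $f_r$ are nonzero. By symmetry, the same holds for the $g_r$.

Thus $E$ has at most $8p<k_C$ nonzero members, and $\Phi E=0$ forces $E=0$. ∎

In [4], condition $(\mathrm U_k)$ for $(A,C)$ is used with $k=R-\operatorname{rank}B+2$, which is possible only when $R\le J+\min(I,K)-2$. Theorem 4.7 needs only $k$ of order $\mu R$.

For fixed $C$, condition $(\mathrm U_k)$ holds for generic $A$ if $k\le\min(I,k_C)$ and $R\le(I-k+1)(k_C-k+1)$. Indeed, if $\omega(z)\le k_C$, then the rank in question is that of $\omega(z)$ columns of $A$. For any other $z$, the matrices $A$ that make the rank smaller than $k$ have codimension at least $(I-k+1)(k_C-k+1)$. This exceeds the dimension $R-1$ of the projective space of vectors $z$.

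### 4.3. Computation

Suppose that we observe a tensor $\mathcal T$ with $\|\mathcal T-\mathcal X\|\le\varepsilon$. Consider a tuple $X$ and Hermitian matrices $U_r,V_r,W_r,H_r$ subject to the convex constraints
$$\begin{gathered}
\begin{bmatrix}U_r&X_r\\X_r^H&H_r\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}W_r&X_r\\X_r^H&V_r\end{bmatrix}\succeq0,\qquad
\operatorname{tr}U_r\le1,\quad\operatorname{tr}V_r\le1,\\
\sum_rU_r\preceq d\mathbf I,\qquad\sum_rV_r\preceq d\mathbf I,\qquad\|\Phi X-\mathcal T\|\le\varepsilon.
\end{gathered}\tag{4.10}$$
These constraints imply $H_r\succeq X_r^HX_r$ and $W_r\succeq X_rX_r^H$. Hence the *excess*
$$\nu=\tfrac12\sum_r(\operatorname{tr}W_r+\operatorname{tr}H_r)-\|X\|^2$$
is nonnegative. The tuple $X=M$ is feasible with $\nu=0$: take $U_r=u_ru_r^H$, $V_r=v_rv_r^H$, $W_r=\lambda_r^2U_r$, and $H_r=\lambda_r^2V_r$. Algorithm 1 applies the concave–convex procedure [25] to $\nu$.

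> **Algorithm 1.** PD with a known incoherent factor matrix.
>
> **Input:** $\mathcal T$, $C$, $d$, $\varepsilon$, and a number of iterations.
> 1. Set $X^{(0)}=0$.
> 2. For $t=0,1,\dots$, minimize $\frac12\sum_r(\operatorname{tr}W_r+\operatorname{tr}H_r)-2\operatorname{Re}\langle X,X^{(t)}\rangle$ subject to (4.10). Let $X^{(t+1)}$ be the tuple $X$ of a minimizer.
> 3. Replace each matrix in the last iterate by a best rank-1 approximation.
>
> **Output:** estimates of $\lambda_ra_rb_r^T$, $r=1,\dots,R$.

**THEOREM 4.8.** *Let $C$ have coherence at most $\mu$, let $d,\sigma$ satisfy (4.1), and let $\|\mathcal T-\mathcal X\|\le\varepsilon$. If $50\mu d\le\sigma^2$, and in particular if (4.8) holds, then*
$$\|X^{(t)}-M\|\le2^{-t}\|M\|+3\varepsilon/\sigma\qquad\text{for all }t\ge0.$$
*Step 3 at most doubles this error.*

*Proof.* Take any feasible point. Put $Y=X-M$ and $m=\|Y\|^2$, and split $Y$ as in (4.2). Then $N_r=(\mathbf I-u_ru_r^H)X_r(\mathbf I-v_rv_r^H)$.

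The first block constraint gives $X_r=F_rG_r^H$ with $F_rF_r^H=U_r$ and $G_rG_r^H=H_r$. Moreover,
$$\sum_r(\mathbf I-u_ru_r^H)U_r(\mathbf I-u_ru_r^H)\preceq2\sum_rU_r+2\sum_ru_ru_r^H\preceq4d\mathbf I.$$
So $N$ is dominated by $(4d\mathbf I,H)$, where $H=\sum_r(\mathbf I-v_rv_r^H)H_r(\mathbf I-v_rv_r^H)$. Since $X_r(\mathbf I-v_rv_r^H)=Y_r(\mathbf I-v_rv_r^H)$, the trace $h$ of $H$ satisfies
$$h\le m+\sum_r\operatorname{tr}(H_r-X_r^HX_r).$$
In the same way, the second block constraint shows that $N$ is dominated by a pair $(W,4d\mathbf I)$, and the trace $w$ of $W$ satisfies $h+w\le2m+2\nu$.

We apply Lemma 4.1, using one pair of each kind for $\Delta(N,N)$:
$$\begin{gathered}
|\Delta(N,N)|\le4\theta\sqrt{hw},\qquad|\Delta(xv^H,uy^H)|\le\theta\sqrt{\xi\eta},\\
|\Delta(xv^H,N)|\le2\theta\sqrt{\xi h},\qquad|\Delta(uy^H,N)|\le2\theta\sqrt{\eta w}.
\end{gathered}$$
Their total contribution to $\Delta(Y,Y)$ is at most $\theta(4h+4w+3\xi+3\eta)\le\theta(11m+8\nu)$ in absolute value. Together with (4.3), this yields
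$$4\varepsilon^2\ge\|\Phi Y\|^2\ge(\sigma^2-11\theta)m-8\theta\nu.$$
Since $\theta\le\sigma^2/50$, every feasible point satisfies
$$\|X-M\|^2\le\nu/4+6\varepsilon^2/\sigma^2.\tag{4.11}$$

Up to a constant, the objective in step 2 equals $\nu+\|X-X^{(t)}\|^2$. Comparison with $M$ shows that a minimizer has $\nu\le\|M-X^{(t)}\|^2$. Iterating (4.11) gives
$$\|X^{(t)}-M\|^2\le4^{-t}\|M\|^2+8\varepsilon^2/\sigma^2.$$
The statement about step 3 follows from the triangle inequality, because each $M_r$ has rank one. ∎

Each iteration is a semidefinite program of polynomial size. Exact minimization is unnecessary. By (4.11), using feasible points within $\gamma$ of the optimal value adds at most $\gamma/3$ to the bound on $\|X^{(t)}-M\|^2$.

## 5. New uniqueness results for the overall decomposition

We now let $C$ be partly unknown.

### 5.1. One factor matrix is known approximately

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme weights in (2.1). Angles are taken between complex lines.

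**THEOREM 5.1.** *Consider the PD (2.1). Suppose that each of $A,B,C$ has coherence at most $\mu$ and squared spectral norm at most $d$. Suppose also that each of $A\odot B$, $A\odot C$, $B\odot C$ has $\sigma_{\min}\ge\sigma$, and that*
$$400\sqrt{\mu d}\le\sigma^2.$$
*Let $\mathcal X=\sum_{r=1}^Ra'_r\circ b'_r\circ c'_r$, where $a'_r,b'_r$ are arbitrary and the $c'_r$ are unit vectors with*
$$\tan\angle(c'_r,c_r)\le\mu\,\lambda_{\min}/\lambda_{\max}.$$
*Then $a'_r\circ b'_r\circ c'_r=\lambda_r\,a_r\circ b_r\circ c_r$ for every $r$.*

*Proof.* Scale $\mathcal X$ so that $\lambda_{\min}=1$. After moving a phase into $a'_r$, we can write $\gamma_rc'_r=c_r+z_r$ with $\gamma_r\ge1$ and $z_r\perp c_r$. Put $\zeta_r=\lambda_rz_r$. Then $\|\zeta_r\|\le\mu$ and $\|c'_r-c_r\|\le\mu$. We repeatedly use
$$\Big\|\sum_rb_r\otimes f_r\Big\|^2\le d\sum_r\|f_r\|^2,\tag{5.1}$$
which holds for arbitrary vectors $f_r$, and its analogue for $A$.

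The matrix $C'=[c'_1,\dots,c'_R]$ has coherence at most $3\mu$. By (5.1), its Khatri–Rao products with $A$ and $B$ have $\sigma_{\min}\ge\sigma-\mu\sqrt d\ge\sigma-\theta$. Let $\Phi'$ be the map associated with $C'$. Put
$$E_r=a'_rb_r'^{\,T}-\gamma_rM_r,\qquad Z=\sum_ra_r\circ b_r\circ\zeta_r.$$
Then $\Phi'E=-Z$ and $\sum_r\|\zeta_r\|^2\le\|Z\|^2/\sigma^2$.

We first bound a rescaled version of $E$ in terms of $Z$. Apply Lemma 4.2 with $\beta=d$, and put $Y=PEQ$ and $m=\|Y\|^2$. By (4.7), $\sum_r\epsilon_r^2\le2m$. We claim that
$$\|N_r\|_*\le6\|Y_r\|_F\,(\epsilon_r+\|Y_r\|_F).$$
If $\epsilon_r+\|Y_r\|_F\ge1/4$, this follows from $\operatorname{rank}Y_r\le2$. Otherwise, express the matrix $\gamma_rPM_rQ+Y_r$, which has rank at most one, in orthonormal bases beginning with $\hat u,\hat v$. Its $(1,1)$ entry has modulus at least $9/16-1/4$, and its Schur complement vanishes. Hence $\|\hat N_r\|_*\le2\|Y_r\|_F^2$, and Lemma 4.4 proves the claim.

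Summing gives $\|N\|_*\le6(\sqrt2+1)m\le15m$. By (4.4) applied to $C'$,
$$\|Z\|^2\ge\|\Phi'Y\|^2\ge(\sigma^2-14\theta-156\sqrt\theta)\,m\ge\sigma^2m/2.\tag{5.2}$$

We next bound $Z$ in terms of $Y$. Since $\Phi'Y=-PZQ$,
$$\|Z\|^2=\langle Z,Z-PZQ\rangle-\langle Z,\Phi(Y-N)\rangle-\langle Z,(\Phi'-\Phi)(Y-N)\rangle-\langle Z,\Phi'N\rangle.$$
The four terms are bounded in absolute value as follows.

- By (5.1), $\ell(Z)\le\theta^2$. By (1.1), the first term is at most $2\theta^2m$.
- Since $\zeta_r\perp c_r$, we have $\langle Z,\Phi(xv^H)\rangle=\sum_{r\ne s}(\zeta_r^Hc_s)(u_r^Hx_s)(v_s^Hv_r)$. By the coherence of $B$ and the Cauchy–Schwarz inequality, this is at most $\theta\sqrt\xi\,\|Z\|/\sigma$. The part $uy^H$ is treated in the same way. The second term is thus at most $\theta\sqrt{2m}\,\|Z\|/\sigma$.
- By (5.1), the third term is at most $\mu\sqrt{2dm}\,\|Z\|\le\theta\sqrt{2m}\,\|Z\|$.
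- Each matrix $\sum_r(c_s'^{\,H}\zeta_r)u_rv_r^H$ has spectral norm at most $\theta$. The fourth term is therefore at most $\theta\|N\|_*\le15\theta m$.

Inserting (5.2) gives $\|Z\|^2\le38\theta\sigma^{-2}\|Z\|^2$. Since $38\theta<\sigma^2$, we obtain $Z=0$, and hence $C'=C$ and $\gamma_r=1$. By (5.2), $Y=0$. As $P$ and $Q$ are invertible, $E=0$. ∎

### 5.2. Only a few rows of one factor matrix are known

This situation arises when a signal starts with a training sequence.

**COROLLARY 5.2.** *Let $C_1$ consist of some rows of $C$ and have no zero column. Suppose that (4.8) holds for $A$, $B$, and the column-normalized $C_1$, and that $A\odot B$ has full column rank. Then every PD of $\mathcal X$ with $R$ terms whose third factor has the same submatrix $C_1$ consists of the terms in (2.1).*

*Proof.* Theorem 4.5, applied to the corresponding frontal slices, determines every $M_r$. These matrices are linearly independent, so each remaining slice determines its row of $C$. ∎

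## 6. Range of the new conditions

In this section $n=\min(I,J)$, and $\kappa_0,\kappa_1,\dots$ denote positive absolute constants.

**Case 1: an arbitrary incoherent known factor.**

**PROPOSITION 6.1.** *Let $C$ be any matrix with unit columns and coherence at most $\mu$. Let $A$ and $B$ have independent, uniformly distributed entries $\pm I^{-1/2}$ and $\pm J^{-1/2}$, respectively. If $n\le R\le\kappa_0n/\mu$, then with probability at least $1-8e^{-R}$, conditions (4.1) and (4.8) hold with $\sigma^2=1/2$ and $d=\kappa_1R/n$.*

*Proof.* The bound on $d$ is the standard spectral norm bound for sub-Gaussian matrices [24, Theorem 4.4.5]. It fails with probability at most $2e^{-R}$ for each matrix.

For a fixed unit vector $z$,
$$\|(A\odot C)z\|^2-1=\frac1I\sum_{i=1}^I\alpha_i^TG\alpha_i.$$
Here the $\alpha_i$ are independent sign vectors, $G_{rr}=0$, and $G_{rs}=\operatorname{Re}(\bar z_rz_s\,c_r^Hc_s)$ for $r\ne s$. In particular $\|G\|_2\le\|G\|_F\le\mu$.

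We may assume $\mu\le\kappa_0\le1/4$. By the Hanson–Wright inequality [24, Theorem 6.2.1], the displayed quantity exceeds $1/4$ in modulus with probability at most $2e^{-\kappa_2n/\mu}$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^{2R}$ points. For small $\kappa_0$, this gives $\sigma_{\min}^2(A\odot C)\ge1/2$ except with probability $2e^{-R}$. The same holds for $B$. Finally, $\mu d\le\kappa_0\kappa_1$, which gives (4.8) for small $\kappa_0$. ∎

A random sign matrix with $K$ rows has coherence $O(\sqrt{\log R/K})$ with high probability, by Hoeffding's inequality. Thus $O((R/n)^2\log R)$ random known rows suffice for (4.8). For any fixed ratio $R/n$, this number is logarithmic in $n$.

If all three factors are independent $n\times R$ sign matrices and $n\le R\le\kappa_3n^{3/2}/\sqrt{\log n}$, the same estimates verify the hypotheses of Theorem 5.1 with high probability, with $\mu=\kappa_4n/R$. For weights of comparable size, it then suffices to know each column of $C$ to within an angle of order $n/R$.

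**Case 2: explicit factors.** Let $K$ be an odd prime. The $K^2$ vectors
$$K^{-1/2}\big(e^{2\pi\mathrm i(pk^2+qk)/K}\big)_{k=1}^K,\qquad0\le p,q<K,$$
together with the standard basis, form $K+1$ mutually unbiased bases [12]. Their coherence is $K^{-1/2}$. Let $C$ consist of any $R$ of these vectors.

Let the $a_r$ and $b_r$ be standard basis vectors, each used at most $d$ times. Gershgorin's theorem shows that (4.1) holds with $\sigma^2=1-\mu d$, so (4.8) holds when $d\le\sqrt K/200$. For $I=J=K=n$ this allows
$$R=n\lfloor\sqrt n/200\rfloor.$$
The inequality in (4.8) is strict here, so it persists under small perturbations of all three factors.

**Case 3: a known factor that flattenings cannot exploit.** Both the Koszul–Young method [14] and the Vandermonde method [21] form a matrix $\sum_kL_k\otimes\mathcal X_k$ from the frontal slices $\mathcal X_k$. They require the ranks contributed by the terms to add. The next result shows that this approach cannot reproduce Theorem 4.5, even if the $L_k$ are chosen with knowledge of $C$.

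**PROPOSITION 6.2.** *Let $I=J=n$, and let $C$ consist of all $R=K(K+1)$ vectors of Case 2. Let $L(c)=\sum_kc_kL_k$ be a nonzero linear matrix function of any size. If*
$$\operatorname{rank}\sum_kL_k\otimes\mathcal X_k=\sum_r\operatorname{rank}L(c_r),$$
*then $R\le2n$.*

*Proof.* Let $\rho\ge1$ be the noncommutative rank of $L$. We use two facts from [10, 11]. First, the left side is at most $n\rho$. Second, $L$ has a $\rho\times\rho$ submatrix that can be multiplied on both sides by nonsingular matrices so that the result $\tilde L$ has $\sum_k\tilde L_k\tilde L_k^H$ and $\sum_k\tilde L_k^H\tilde L_k$ arbitrarily close to $\mathbf I$.

The columns of $C$ form a complex projective 2-design [12]. That is, averages over them of polynomials of bidegree $(1,1)$ or $(2,2)$ in $(c,\bar c)$ equal the averages over the unit sphere. Put $G_r=\tilde L(c_r)\tilde L(c_r)^H$. Up to arbitrarily small errors,
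$$\sum_r\operatorname{tr}G_r=\frac{R\rho}K,\qquad\sum_r\operatorname{tr}G_r^2=\frac{2R\rho}{K(K+1)}.$$
The Cauchy–Schwarz inequality for the nonzero eigenvalues of the $G_r$ gives $\sum_r\operatorname{rank}L(c_r)\ge R\rho/2$. ∎

For this $C$, Case 2 gives examples satisfying (4.8) with $n$ of order $K^{3/2}$. In these examples $R$ has order $n^{4/3}$.

## 7. Conclusion

When one factor matrix is known and incoherent, uniqueness of a given PD can be certified in polynomial time well beyond the linear range. The certificate is the single inequality (4.8). Under the same inequality, Algorithm 1 computes the terms stably. Under stronger conditions on all three factors, the known factor can be replaced by an approximation.

The gain is asymptotic. We have not optimized the constants or run numerical experiments. For $n\times n\times n$ tensors we have $d\ge R/n$ and, by the Welch bound, $\mu^2\ge(R-n)/(n(R-1))$. Hence (4.8) admits more than $2n$ terms only when $n$ exceeds $5\cdot10^4$, and it never admits more than order $n^{3/2}$ terms. Our results also do not certify the rank or the uniqueness of a CPD about which nothing is known in advance. We leave open whether a known unstructured factor permits a polynomial-time certificate beyond order $n^{3/2}$.
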